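# Optimal Regret using Small Ball Exponents in Noise-Free Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization treats its objective as a draw from a Gaussian process. For the standard Matérn priors, it has not been known how small the regret can be when this model is correct and evaluations are exact. Existing guarantees are polynomial in the budget, assume a well-behaved maximum, or are specific to Brownian motion. We determine the optimal rates for every smoothness $\nu>0$ and every dimension $d$. After $n$ evaluations, the least expected simple regret is $\exp(-\Theta(n^{2\nu/(2\nu+d)}))$, and the least expected cumulative regret is $\Theta((\log n)^{d/(2\nu)})$. For $\nu<2$, we also find the optimal simple regret at a given confidence level. GP-UCB attains each of these rates with a suitable confidence width. We first prove an exponential tail bound for the covering numbers of the near-optimal sets of the sample path, summed over scales. We then use these sets to cover the trajectory of the optimizer. The matching lower bounds come from small ball probabilities.

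## 1 Introduction

When a function is expensive to evaluate, a common way to maximize it is to place a Gaussian prior on it and let the posterior choose each query (Kushner, 1964; Močkus, 1975). Many applications involve deterministic simulators, whose evaluations are exact (Jones et al., 1998), and the prior is commonly taken from the Matérn family. The method is designed to perform well on average over the prior, so a basic question is how well any method can perform in this sense.

The corresponding worst-case question is largely settled. Over a ball in the reproducing kernel Hilbert space (RKHS) of the Matérn kernel, the best error after $n$ queries has order $n^{-\nu/d}$ (Bull, 2011). A grid attains this rate, because the hardest functions are flat except for one narrow peak. Sample paths seldom look like this. For Brownian motion, adaptive methods beat every polynomial rate (Calvin et al., 2017; Grill et al., 2018), and they also do so for smooth paths with a nondegenerate maximum (de Freitas et al., 2012). The first kind of result rests on the Markov property, and the second on a quadratic expansion. Neither is available for a general Matérn field. To our knowledge, matching upper and lower bounds have not been published for any Matérn prior.

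We give such bounds for the whole family. For queries $x_1,\dots,x_n\in\mathcal X=[0,1]^d$ and $f^*=\max_{\mathcal X}f$, we study the *simple regret* and the *cumulative regret*,
$$
r_n=f^*-\max_{t\le n}f(x_t),\qquad R_n=\sum_{t=1}^n\big(f^*-f(x_t)\big).\tag{1}
$$
Both are governed by $\alpha=d/\nu$, the *small ball exponent* of the prior.

### 1.1 Contributions

The following statement summarizes Corollaries 1 and 2.

**Theorem (Informal).** *Let $f$ be a Matérn field of smoothness $\nu$ on $[0,1]^d$, and let $\alpha=d/\nu$. Over all adaptive strategies,*
$$
\inf\mathbb E r_n=\exp\big(-\Theta(n^{2/(2+\alpha)})\big),\qquad \inf\mathbb E R_n=\Theta\big((\log n)^{\alpha/2}\big).
$$
*If $\nu<2$, the least simple regret that can be guaranteed with probability $1-\delta$ is $\exp(-\Theta(n/\log^{\alpha/2}(n/\delta)))$. Each rate is attained by GP-UCB.*

The argument has two parts. Part **(I)** concerns only the sample path. Call a dyadic cube of side $\ell$ near-optimal if $f$ comes within $\ell^\nu$ of $f^*$ on it. Theorem 1 shows that the first $J$ scales contain $O(J+L)$ such cubes in total, with probability $1-e^{-L}$. It makes no assumption on the shape or location of the maximum. Part **(II)** concerns optimizers:

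1. *Upper bounds:* Theorem 2 charges the suboptimal queries of GP-UCB to near-optimal cubes. With confidence parameter $\beta$, the average charge per cube is $O(\beta^{\alpha/2})$.
2. *Lower bounds:* Theorem 3 balances the probability that the path is nearly flat against the probability that it has a peak between the queries. Theorem 4 treats fixed confidence by looking for a missed peak at every scale around the best query.

### 1.2 Related Work

**Worst-case bounds.** GP-UCB and its analysis through determinants are due to Srinivas et al. (2010). For exact evaluations of RKHS functions, Vakili (2022) asked for the optimal cumulative regret. Salgia et al. (2024) and Iwazaki (2025a) answered this up to logarithmic factors. Bounds of this type use only the decay of the posterior variance. Under the prior they give, up to logarithmic factors, simple regret $n^{-\nu/d}$ and cumulative regret $n^{(1-\nu/d)_+}$.

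**Average-case bounds.** Grünewälder et al. (2010) prove polynomial rates for priors with Hölder covariance, with a nearly matching lower bound for a specially constructed prior. For smooth kernels and a unique nondegenerate maximum, de Freitas et al. (2012) obtain regret $O(\exp(-\tau n/(\log n)^{d/4}))$ with high probability, with constants that depend on the path. Theorem 2 gives a bound of this form for every $\nu$, with deterministic constants and with $d/(2\nu)$ in place of $d/4$. Noisy evaluations lead to different rates (Scarlett, 2018; Wang et al., 2022; Iwazaki, 2025b), and we do not consider them.

**Brownian motion.** Calvin (2007) proves a lower bound of order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ on the number of queries needed for error $\varepsilon$, under a conditioned Wiener measure. Grill et al. (2018) give an algorithm that uses $O(\log^2(1/\varepsilon))$ queries in expectation. Their proof counts the near-optimal points of the path, and it is the closest precedent for our upper bounds. A fixed budget requires a tail bound on this count, and we need one without the Markov property.

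**Near-optimality dimension.** Optimistic search converges very quickly when the near-optimal sets have bounded covering numbers (Munos, 2011). This property is usually imposed as an assumption. Theorem 1 proves a version of it, averaged over scales, for Matérn sample paths.

## 2 Preliminaries

### 2.1 Background

Let $f$ be a centered, continuous, stationary Gaussian field on $\mathbb R^d$ with covariance $\mathbb Ef(x)f(y)=\int e^{\mathrm i\omega\cdot(x-y)}\rho(\omega)\,d\omega$. We assume throughout that, for some $\nu,c_0,C_0>0$,
$$
c_0(1+|\omega|)^{-2\nu-d}\le\rho(\omega)\le C_0(1+|\omega|)^{-2\nu-d}.\tag{2}
$$
This includes every Matérn kernel of smoothness $\nu$, with any variance and length scales. The letters $c,C$ denote positive constants that depend only on $d,\nu,c_0,C_0$ and may change between appearances. We write $\|f\|_\infty=\max_{\mathcal X}|f|$.

A *strategy* chooses each $x_t\in\mathcal X$ as a measurable function of the earlier observations and an independent random seed, and then observes $f(x_t)$. Letting it recommend an unqueried point at the end is no stronger than giving it one more query. Given the first $t$ observations, $f$ is Gaussian, with the same conditional law as if the query points had been fixed in advance. Let $\mu_t$ and $\sigma_t$ be its conditional mean and standard deviation. *GP-UCB with parameter $\beta$* chooses
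$$
x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\sqrt\beta\,\sigma_{t-1}(x),
$$
with ties broken measurably.

### 2.2 The small ball exponent

With $\alpha=d/\nu$, the lower tail of $\|f\|_\infty$ satisfies
$$
\mathbb P(\|f\|_\infty\le a)\ge\exp(-Ca^{-\alpha}),\qquad 0<a\le1.\tag{3}
$$
For $\rho(\omega)=(1+|\omega|^2)^{-\nu-d/2}$, this is Lemma 3 of van der Vaart and van Zanten (2011). Under (2), a constant multiple of that field has the law of $f$ plus an independent centered Gaussian field. Anderson's inequality then gives (3).

### 2.3 Near-optimal cubes

Let $\mathcal D_j$ be the family of the $2^{dj}$ closed dyadic subcubes of $\mathcal X$ with side $2^{-j}$. These are the cubes of *level* $j$. A *tree* is a finite family of dyadic cubes that contains the parent of each member other than $\mathcal X$.

A cube $Q\in\mathcal D_j$ is *near-optimal* if
$$
\max_Qf\ge f^*-2^{-\nu j}.
$$
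The near-optimal cubes of level at most $J$ form a tree. We denote its size by $M_J$, so that $M_0=1$.

## 3 Main Results

We begin with the geometry of the sample path. All proofs are in the appendices.

**Theorem 1.** *For every integer $J\ge1$ and every $L\ge1$,*
$$
\mathbb P\big(M_J>C(J+L)\big)\le e^{-L}.
$$
*In particular, $\mathbb EM_J\le CJ$.*

To see the mechanism, fix a height $u$. If the low frequencies of $f$ bring many cubes close to $u$, the high frequencies are very likely to push one of them above $u$. Staying close to $u$ in many places without crossing it is therefore exponentially unlikely. The proof shows that these costs add across scales. This matters for the final rate: a separate bound at each scale would give $JL$ in place of $J+L$, and a worse exponent in Corollary 1.

### 3.1 Upper confidence bounds

Theorem 1 controls the trajectory of GP-UCB, because that algorithm queries a point only when its suboptimality is at most a multiple of its confidence width.

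**Theorem 2.** *There is a constant $C_1$ such that, for $n\ge2$ and $\beta\ge C_1\log n$, GP-UCB with parameter $\beta$ has the following properties, where $w=n/\beta^{\alpha/2}$.*

1. $\mathbb P(r_n>Ce^{-cw})\le e^{-c\beta}+Ce^{-cw}$.
2. $\mathbb Er_n\le C\exp(-c\min\{\beta,w\})$.
3. $\mathbb ER_n\le C\beta^{\alpha/2}$.

The term $e^{-c\beta}$ bounds the chance that the confidence band fails. While the band holds, each constant-factor reduction in the regret costs $O(\beta^{\alpha/2})$ queries on average.

### 3.2 Flat sample paths and missed peaks

The next result shows that neither bound in expectation can be improved by using a different strategy.

**Theorem 3.** *Every strategy satisfies, for all $n\ge1$,*
$$
\mathbb Er_n\ge\exp\big(-Cn^{2/(2+\alpha)}\big)\qquad\text{and}\qquad \mathbb Er_n\ge\exp\big(-C(1+\mathbb ER_n)^{2/\alpha}\big).
$$

**Corollary 1.** *For all $\nu>0$, $d\ge1$ and $n\ge2$, with infima over all strategies,*
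$$
\exp\big(-Cn^{\frac{2\nu}{2\nu+d}}\big)\le\inf\mathbb Er_n\le C\exp\big(-cn^{\frac{2\nu}{2\nu+d}}\big),
$$
$$
c(\log n)^{\frac d{2\nu}}\le\inf\mathbb ER_n\le C(\log n)^{\frac d{2\nu}}.
$$
*GP-UCB attains the first rate with $\beta=\max\{C_1\log n,\,n^{2/(2+\alpha)}\}$, and the second with $\beta=C_1\log n$.*

The second inequality of Theorem 3 is a tradeoff between the two regrets, of the kind found for finitely many noisy arms by Bubeck et al. (2011). It shows that no strategy attains both rates of Corollary 1. GP-UCB realizes the whole tradeoff. For $C_1\log n\le\beta\le n^{2/(2+\alpha)}$, it has $\mathbb ER_n=O(\beta^{\alpha/2})$ and $\mathbb Er_n\le Ce^{-c\beta}$, while any strategy with $\mathbb ER_n=O(\beta^{\alpha/2})$ has $\mathbb Er_n\ge e^{-O(\beta)}$.

### 3.3 Regret at a given confidence level

The expected simple regret is dominated by rare paths, and the first part of Theorem 2 shows that the typical regret can be far smaller. That bound is also sharp when $\nu<2$.

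**Theorem 4.** *Suppose that $\nu<2$. For every strategy and all integers $n,J\ge1$,*
$$
\mathbb P\big(r_n>2^{-\nu(J+1)}\big)\ge c\min\Big\{1,\ J\exp\big(-C(1+n/J)^{2/\alpha}\big)\Big\}.
$$

Let $\varepsilon(n,\delta)$ be the infimum of those $\varepsilon$ for which some strategy has $\mathbb P(r_n>\varepsilon)\le\delta$.

**Corollary 2.** *Suppose that $\nu<2$. There are constants $\delta_0,c_1>0$ such that, if $n\ge2$, $\delta\le\delta_0$ and $\log(n/\delta)\le c_1n^{2/(2+\alpha)}$, then*
$$
\frac{c\,n}{\log^{\alpha/2}(n/\delta)}\le\log\frac1{\varepsilon(n,\delta)}\le\frac{C\,n}{\log^{\alpha/2}(n/\delta)}.
$$

**Example (Common Matérn priors).** The Ornstein–Uhlenbeck process has $d=1$ and $\nu=1/2$. Its optimal expected simple regret is $e^{-\Theta(\sqrt n)}$, its optimal cumulative regret is $\Theta(\log n)$, and its optimal simple regret at fixed high confidence is $e^{-\Theta(n/\log n)}$. The first and last rates correspond to the Brownian query bounds of Grill et al. (2018) and Calvin (2007), respectively. For the widely used choice $\nu=5/2$ in dimension $d$, the two expected rates are $\exp(-\Theta(n^{5/(5+d)}))$ and $\Theta((\log n)^{d/5})$.

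## 4 Conclusion

We have determined the optimal expected simple and cumulative regret of noise-free Bayesian optimization under every Matérn prior, and shown that GP-UCB attains each. The rates depend only on the small ball exponent $d/\nu$. The main ingredient is an exponential tail bound on the total number of near-optimal cubes.

Three questions remain. First, we have not determined the optimal rate at fixed confidence for $\nu\ge2$. For $\nu>2$, we expect Newton-type local steps to improve on Theorem 2 in that regime. Second, our proof does not cover expected improvement, whose queries are competitive with the best value seen so far but not necessarily with $f^*$. Third, we have not tracked the constants, which deteriorate at least exponentially with $d$ in our proofs.

## Appendix A. Gaussian estimates

Write $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le2\}$. We use two standard facts about a centered continuous Gaussian field $g$ on a cube, with Cameron–Martin space $H_g$ (Bogachev, 1998).

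**(G1) Concentration.** If $\Phi$ is continuous and $|\Phi(v+h)-\Phi(v)|\le\lambda\|h\|_{H_g}$ for all continuous $v$ and all $h\in H_g$, then $\mathbb P(|\Phi(g)-\mathbb E\Phi(g)|>s)\le2e^{-s^2/(2\lambda^2)}$. In particular, the $\psi_2$ norm of $\sup|g|$ is at most a universal multiple of its $L^2$ norm.

**(G2) Shifts.** For $h\in H_g$, the law of $g+h$ has a density with respect to that of $g$, with second moment $\exp(\|h\|_{H_g}^2)$. By Cauchy–Schwarz, every event $A$ satisfies
$$
\mathbb P(g\in A)\ge e^{-\|h\|^2_{H_g}}\,\mathbb P(g+h\in A)^2.
$$
The event may also depend on an independent seed.

The Cameron–Martin space $H$ of $f$ on $\mathcal X$ consists of the restrictions of real functions $h(x)=\int e^{\mathrm i\omega\cdot x}\sqrt{\rho(\omega)}\,q(\omega)\,d\omega$. The norm $\|h\|_H$ is the least value of $\|q\|_{L^2}$ over such representations.

We realize $f$ as a sum $\sum_{i\ge0}f_i$ of independent smooth stationary Gaussian fields. The spectral density $\rho_i$ of $f_i$ is $\rho$ restricted to $\{2^{i-1}<|\omega|\le2^i\}$ for $i\ge1$, and to $\{|\omega|\le1\}$ for $i=0$. Let $H_i$ be the Cameron–Martin space of $f_i$. Let $S_j=f_0+\dots+f_j$, and let $\mathbb E_j$ denote expectation given $f_0,\dots,f_j$.

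Set $m=\lfloor\nu\rfloor$, and let $m'$ be the number of multi-indices $\gamma$ with $|\gamma|\le m$. For a cube $Q$ of side $2^{-j}$, let $P_Q$ be the Taylor polynomial of $S_j$ of degree $m$ at the center $c_Q$ of $Q$. Finally, define norms on $C(\mathcal X)$ by
$$
\|h\|_{(j)}=2^{\nu j}\Big(\sum_{Q\in\mathcal D_j}\max_Q|h|^2\Big)^{1/2}.
$$
Directly from the definition,
$$
\|h\|_{(j)}\le2^{-\nu(i-j)}\|h\|_{(i)}\quad(i\ge j),\qquad \|h\|_{(j+1)}\le2^{\nu+d/2}\|h\|_{(j)}.\tag{4}
$$

**Lemma 1.** *Let $i,j\ge0$, and let $Q\subset\mathbb R^d$ be an axis-parallel cube of side $2^{-j}$.*

(a) $\big\|\max_Q|\partial^\gamma f_i|\big\|_{\psi_2}\le C\sqrt{1+(i-j)_+}\;2^{(|\gamma|-\nu)i}$ *for $|\gamma|\le m+2$.*

(b) $\big\|\max_Q|f-S_j|\big\|_{\psi_2}\le C2^{-\nu j}$, *and* $\operatorname{Var}(f(x)-S_j(x))\ge c4^{-\nu j}$ *for all $x$.*

(c) $\big\|\max_Q|f-P_Q|\big\|_{\psi_2}\le C2^{-\nu j}$.

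(d) $\|h\|_{(i)}\le C\|h\|_{H_i}$ *for all $h\in H_i$.*

*Proof.* On a cube $Q'$ of side $2^{-i}$, the rescaled Sobolev inequality gives
$$
\max_{Q'}|h|^2\le C\sum_{|\gamma'|\le d}2^{i(d-2|\gamma'|)}\int_{Q'}|\partial^{\gamma'}h|^2.\tag{5}
$$
By (2), $\operatorname{Var}\partial^\gamma f_i(x)\le C4^{(|\gamma|-\nu)i}$ for $|\gamma|\le m+d+2$. Applying (5) to $\partial^\gamma f_i$ and using (G1) proves (a) for $j\ge i$. For $j<i$, cover $Q$ by $2^{d(i-j)}$ cubes of side $2^{-i}$ and apply the subgaussian maximal inequality.

Summing (a) over $i>j$ proves the first claim of (b). It also shows that the series for $f$ converges locally uniformly almost surely, and that $\|f\|_\infty$ is subgaussian. The variance in (b) equals $\int_{|\omega|>2^j}\rho$, which is at least $c4^{-\nu j}$.

For (c), Taylor's theorem and (a) bound the $\psi_2$ norm of $\max_Q|S_j-P_Q|$ by
$$
C2^{-(m+1)j}\sum_{i\le j}2^{(m+1-\nu)i}\le C2^{-\nu j},
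$$
since $m+1>\nu$. Now add (b).

For (d), represent $h$ by $q$ as above, with $\rho_i$ in place of $\rho$. Summing (5) over $\mathcal D_i$ and applying Plancherel's identity gives
$$
\sum_{Q'\in\mathcal D_i}\max_{Q'}|h|^2\le C2^{id}(\sup\rho_i)\|q\|_{L^2}^2\le C4^{-\nu i}\|q\|_{L^2}^2.\qquad\blacksquare
$$

Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. For an axis-parallel cube $Q$ of side $\ell$, let $b_Q(x)=\varphi((x-c_Q)/\ell)$. The second claim below is a form of strong local nondeterminism (Pitt, 1978).

**Lemma 2.** *If $\ell\le1$, then $\|b_Q\|_H\le C\ell^{-\nu}$. For $x\in\mathcal X$ and a finite set $F\subset\mathcal X$, the conditional standard deviation of $f(x)$ given $f|_F$ is at least $c\min\{1,\operatorname{dist}_\infty(x,F)\}^\nu$.*

*Proof.* By (2),
$$
\|b_Q\|_H^2\le C\ell^{2d}\int|\hat\varphi(\ell\omega)|^2(1+|\omega|)^{2\nu+d}\,d\omega\le C\ell^{-2\nu}.
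$$
For $x\notin F$, take $Q$ centered at $x$ with side $\min\{1,\operatorname{dist}_\infty(x,F)\}$, so that $b_Q$ vanishes on $F$. For any coefficients $a_z$, the reproducing property gives
$$
1=b_Q(x)-\sum_{z\in F}a_zb_Q(z)\le\|b_Q\|_H\,\Big\|f(x)-\sum_{z\in F}a_zf(z)\Big\|_{L^2}.\qquad\blacksquare
$$

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

The first lemma says that a Lipschitz statistic at level $j$ is nearly determined by $S_j$, and that the errors at different levels behave as if they were independent.

**Lemma 3.** *For $0\le j\le J$, let $\Phi_j:C(\mathcal X)\to[0,\infty)$ be $1$-Lipschitz for $\|\cdot\|_{(j)}$. Write $\Phi_j$ also for $\Phi_j(f)$. For $J,L\ge1$, with probability at least $1-e^{-L}$,*
$$
\sum_{j=0}^J\Big(\Phi_j-\sqrt{\mathbb E_j\Phi_j^2}\Big)^2\le C(J+L).
$$

*Proof.* For $k\ge1$, let $\zeta_{j,k}=2^{\nu k}(\mathbb E_{j+k}\Phi_j-\mathbb E_{j+k-1}\Phi_j)$. By martingale convergence,
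$$
\Phi_j-\mathbb E_j\Phi_j=\sum_{k\ge1}2^{-\nu k}\zeta_{j,k}.
$$
With $f_0,\dots,f_{j+k-1}$ fixed, $\mathbb E_{j+k}\Phi_j$ is a function of $f_{j+k}$ that is $1$-Lipschitz for $\|\cdot\|_{(j)}$. By (4) and Lemma 1(d), it is $C2^{-\nu k}$-Lipschitz along $H_{j+k}$. Hence (G1) gives a constant $\lambda>0$ with
$$
\mathbb E_{j+k-1}\exp(\lambda\zeta_{j,k}^2)\le2.\tag{6}
$$
For fixed $k$, conditioning successively for $j=J,J-1,\dots,0$ yields $\mathbb E\exp(\lambda\sum_j\zeta_{j,k}^2)\le2^{J+1}$.

Let $s=\sum_{k\ge1}2^{-\nu k}$ and $p_k=2^{-\nu k}/s$. Jensen's inequality, applied first to the square and then to the exponential, gives
$$
\mathbb E\exp\Big(\frac\lambda{s^2}\sum_j(\Phi_j-\mathbb E_j\Phi_j)^2\Big)\le\sum_kp_k\,\mathbb E\exp\Big(\lambda\sum_j\zeta_{j,k}^2\Big)\le2^{J+1}.
$$
By Markov's inequality, $\sum_j(\Phi_j-\mathbb E_j\Phi_j)^2\le C(J+L)$ with probability at least $1-e^{-L}$.

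Finally, (6) and the orthogonality of martingale differences give $\mathbb E_j(\Phi_j-\mathbb E_j\Phi_j)^2\le C$. Since $\Phi_j\ge0$, this implies $0\le(\mathbb E_j\Phi_j^2)^{1/2}-\mathbb E_j\Phi_j\le C$, and the lemma follows. $\blacksquare$

Fix a deterministic height $u\in\mathbb R$. For $Q\in\mathcal D_j$, define the normalized gap $g_Q=2^{\nu j}(u-\max_Qf)$, and set
$$
X_j=\Big(\sum_{Q\in\mathcal D_j}e^{-(g_Q)_+}\Big)^{1/2},\qquad Y_j=\Big(\sum_{Q\in\mathcal D_j}(-g_Q)_+^2\Big)^{1/2}.
$$
Thus $X_j^2$ is a weighted count of the cubes that come close to $u$, and $Y_j$ measures the overshoot above $u$. The maps $g\mapsto e^{-g_+/2}$ and $g\mapsto(-g)_+$ are $1$-Lipschitz. Hence $X_j$ and $Y_j$ are $1$-Lipschitz functions of $f$ for $\|\cdot\|_{(j)}$.

**Lemma 4.** *Uniformly in $u$ and $j$,*
$$
\mathbb E_jX_{j+1}^2\le\tfrac14\mathbb E_jX_j^2+C\,\mathbb E_jY_j^2.
$$

*Proof.* We prove the inequality for the contribution of each $Q\in\mathcal D_j$, with $f_0,\dots,f_j$ held fixed. Let $x_Q$ maximize $S_j$ on $Q$, and put
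$$
z=2^{\nu j}\big(u-S_j(x_Q)\big),\qquad W=2^{\nu j}\max_Q|f-S_j|,\qquad G=2^{\nu j}(f-S_j)(x_Q).
$$
Then $z-W\le g_Q\le z-G$. By Lemma 1(b), $\|W\|_{\psi_2}\le C$, and $G$ is a centered Gaussian variable with variance at least $c$.

Every child $Q'$ of $Q$ has $g_{Q'}\ge2^\nu g_Q$. Therefore
$$
\mathbb E_j\sum_{Q'}e^{-(g_{Q'})_+}\le\min\{2^d,\ Ce^{-2^\nu z}\}.\tag{7}
$$
Since $2^\nu>1$, there is a constant $z_0\ge0$ such that $Ce^{-2^\nu z}\le\frac18e^{-z}$ for all $z\ge z_0$.

If $z\ge z_0$, then $\mathbb E_je^{-(g_Q)_+}\ge e^{-z}\,\mathbb P(G\ge0)=\frac12e^{-z}$. So (7) is at most $\frac14\mathbb E_je^{-(g_Q)_+}$.

If $z<z_0$, then $\mathbb E_j(-g_Q)_+^2\ge\mathbb P(G\ge z_0+1)\ge c$. So (7) is at most $C\,\mathbb E_j(-g_Q)_+^2$. $\blacksquare$

*Proof of Theorem 1.* Take square roots in Lemma 4, and apply Lemma 3 to the three sequences $X_j$, $Y_j$ and $2^{-\nu-d/2}X_{j+1}$. The last sequence is admissible by (4). For any $L'\ge1$, with probability at least $1-3e^{-L'}$, there are numbers $e_j\ge0$ with
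$$
X_{j+1}\le\tfrac12X_j+CY_j+e_j\quad(0\le j\le J),\qquad\sum_{j=0}^Je_j^2\le C(J+L').
$$
If $f^*\le u$, every $Y_j$ vanishes. Since $X_0\le1$, the triangle inequality in $\ell^2(\{0,\dots,J\})$ then gives $\|X\|\le1+\frac12\|X\|+\|e\|$. Consequently,
$$
\mathbb P\Big(f^*\le u,\ \sum_{j=0}^JX_j^2>C(J+L')\Big)\le3e^{-L'}.\tag{8}
$$

It remains to choose $u$ near $f^*$. Take $B=C\sqrt L$ such that $\mathbb P(\|f\|_\infty>B)\le\frac12e^{-L}$, and let
$$
U=2^{-\nu J}\mathbb Z\cap[-B-1,B+1].
$$
Apply (8) to every $u\in U$, with $L'=L+\log(6|U|)\le C(J+L)$. With probability at least $1-e^{-L}$, there is then some $u\in U$ with
$$
f^*\le u\le f^*+2^{-\nu J}\qquad\text{and}\qquad\sum_{j\le J}X_j^2\le C(J+L).
$$
For this $u$, every near-optimal cube of level at most $J$ has $g_Q\le2$. Hence $M_J\le e^2\sum_{j\le J}X_j^2$, which proves the tail bound. Integrating it gives the bound on $\mathbb EM_J$. $\blacksquare$

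### B.2 Proof of Theorem 2

We first need a confidence band whose additive error is exponentially small in $n$, even when $\beta$ has order $\log n$.

**Lemma 5.** *Let $n\ge2$ and $\beta\ge C_1\log n$, with $C_1$ sufficiently large. For any strategy, with probability at least $1-e^{-c\beta}$,*
$$
|f(x)-\mu_t(x)|\le\sqrt\beta\,\sigma_t(x)+2^{-\nu n}\qquad\text{for all }x\in\mathcal X,\ 0\le t<n.\tag{9}
$$

*Proof.* Fix $t$ and condition on the history. Then $f-\mu_t$ has the law of $\Pi f$, computed for a fixed design $x_1,\dots,x_t$. Here $\Pi$ is the orthogonal projection, in the Gaussian Hilbert space generated by the $f_i$, onto the orthogonal complement of $f(x_1),\dots,f(x_t)$. We claim that, for every $Q\in\mathcal D_j$,
$$
V_Q=\max_{x\in Q}\frac{|\Pi f(x)|}{\sigma_t(x)+2^{-\nu j}}\qquad\text{satisfies}\qquad\|V_Q\|_{\psi_2}\le C.\tag{10}
$$
The field $f-P_Q$ is the sum of $\Pi(f-P_Q)$ and an independent centered field. By Jensen's inequality and Lemma 1(c), $\max_Q|\Pi(f-P_Q)|$ has $\psi_2$ norm at most $C2^{-\nu j}$. Next, we can write $\Pi P_Q(x)=\langle a(x),\xi\rangle$, where $\xi$ is a standard Gaussian vector of dimension at most $m'$. The coefficient vector satisfies
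$$
|a(x)|=\|\Pi P_Q(x)\|_{L^2}\le\sigma_t(x)+C2^{-\nu j}.
$$
Since $|\Pi P_Q(x)|\le|a(x)||\xi|$, this proves (10).

Let $J$ be the least integer with $\sqrt\beta\,2^{-\nu J}\le2^{-\nu n}$. For $x\in\mathcal X$, let $j(x)$ be the least $j\in\{0,\dots,J\}$ with $\sigma_t(x)\ge2^{-\nu j}$, and set $j(x)=J$ if there is none.

If $j(x)=j\ge1$, then $\sigma_t(x)<2^{-\nu(j-1)}$. By Lemma 2, either $2^j\le C$ or $x$ lies within $C2^{-j}$ of a query. Hence, for each $j$, the set $\{x:j(x)=j\}$ is covered by at most $Cn$ cubes of $\mathcal D_j$, and these cubes are determined by the history.

Take a union bound over these cubes, over $j$ and over $t$. All the corresponding $V_Q$ are at most $\sqrt\beta/2$, except with probability $Cn^2(J+1)e^{-c\beta}$. Since $J\le n+C(1+\log\beta)$, this probability is at most $e^{-c\beta/2}$ when $C_1$ is large. Outside this event,
$$
|f(x)-\mu_t(x)|\le\sqrt\beta\max\{\sigma_t(x),2^{-\nu j(x)}\}\le\max\{\sqrt\beta\,\sigma_t(x),\,2^{-\nu n}\}.\qquad\blacksquare
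$$

The next lemma bounds the number of informative queries by the size of any tree that covers them. It is a multiscale version of the determinant argument of Srinivas et al. (2010). It concerns only the covariance function, so it applies to every realized sequence of queries.

**Lemma 6.** *There is a constant $A\ge2$ with the following property. Let $T$ be a tree. Let $z_1,\dots,z_k$ be fixed points with $z_t\in Q_t\in T$, where $Q_t$ has level $j_t$. If*
$$
\operatorname{Var}\big(f(z_t)\mid f(z_1),\dots,f(z_{t-1})\big)\ge A^24^{-\nu j_t}\qquad\text{for all }t,
$$
*then $k\le m'|T|$.*

*Proof.* For $Q\in T$ of level $j$ and $|\gamma|\le m$, let $p_{Q,\gamma}=2^{j(\nu-|\gamma|)}\partial^\gamma S_j(c_Q)$. Let $v_t=2^{\nu j_t}f(z_t)$.

The derivatives of $S_j$ of order $m+1$ have $L^2$ norm at most $C2^{j(m+1-\nu)}$. So for $x\in Q$ and $|\gamma|\le m$, Taylor's formula gives
$$
2^{j(\nu-|\gamma|)}\partial^\gamma S_j(x)=\sum_{|\gamma'|\le m-|\gamma|}\frac{(2^j(x-c_Q))^{\gamma'}}{\gamma'!}\,p_{Q,\gamma+\gamma'}+e,\qquad\|e\|_{L^2}\le C.
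$$
Combining this with Lemma 1(a,b) gives three facts:

- The variables $p_{\mathcal X,\gamma}$ have $L^2$ norm at most $C$.
- If $Q'$ is a child of $Q$, each $p_{Q',\gamma}$ is within $C$, in $L^2$, of a linear combination of the $p_{Q,\cdot}$ with coefficients bounded by $C$.
- Each $v_t$ is within $C$ of such a combination of the $p_{Q_t,\cdot}$.

Add an independent standard Gaussian variable to each of these $k+m'|T|$ variables, and let $\Sigma$ be the covariance matrix of the result. In any ordering, $\det\Sigma$ is the product of the successive conditional variances.

First list the $p$ variables, parents before children, and then the $v_t$. The three facts bound every conditional variance by a constant $A\ge2$. Hence $\det\Sigma\le A^{k+m'|T|}$.

Now list the $v_t$ first. Their conditional variances are at least $A^2$ by hypothesis, since adding noise to earlier variables cannot reduce a conditional variance. All later conditional variances are at least $1$. Hence $\det\Sigma\ge A^{2k}$. Comparing the two bounds gives $k\le m'|T|$. $\blacksquare$

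*Proof of Theorem 2.* Write $\Delta_t=f^*-f(x_t)$, and let
$$
K_i=\#\{t\le n:\Delta_t\ge4\cdot2^{-\nu i}\}.
$$
We first show that, on the event (9),
$$
K_i\le C\beta^{\alpha/2}M_i\qquad\text{for }0\le i\le n.\tag{11}
$$

Apply (9) at a maximizer of $f$ and at $x_t$. By the choice of $x_t$,
$$
\Delta_t\le2\sqrt\beta\,\sigma_{t-1}(x_t)+2\cdot2^{-\nu n}.
$$
Every round counted by $K_i$ therefore has $\sqrt\beta\,\sigma_{t-1}(x_t)\ge\Delta_t/4$. For such a round, let $l_t\le i$ be the least nonnegative integer with $\Delta_t\ge4\cdot2^{-\nu l_t}$. Let $s$ be the least integer with $2^{\nu s}\ge A\sqrt\beta$, and choose $Q_t\in\mathcal D_{l_t+s}$ containing $x_t$. Then
$$
\sigma_{t-1}(x_t)\ge A\,2^{-\nu(l_t+s)}.\tag{12}
$$

Fix an integer $s_0$ with $2^{\nu(s_0-1)}\ge4$. We claim that the ancestor of $Q_t$ at level $(l_t-s_0)_+$ is near-optimal. This is clear if that ancestor is $\mathcal X$. Otherwise, the minimality of $l_t$ gives $\Delta_t<4\cdot2^{-\nu(l_t-1)}\le2^{-\nu(l_t-s_0)}$, as required.

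Let $T$ consist of the near-optimal cubes of level at most $i$, together with their descendants for $s+s_0$ generations. This is a tree that contains every $Q_t$, and
$$
|T|\le2^{d(s+s_0)+1}M_i\le C\beta^{\alpha/2}M_i.
$$
Discarding the rounds not counted by $K_i$ can only increase the conditional variances in (12). Lemma 6 now gives (11).

*Simple regret.* Let $I=\lfloor c_2w\rfloor$ for a small constant $c_2\in(0,1)$, so that $I\le n$. If $I\ge1$, Theorem 1 gives $M_I\le CI$ with probability at least $1-e^{-I}$. On this event and (9), the bound (11) gives $K_I\le Cc_2n<n$, so some query has $\Delta_t<4\cdot2^{-\nu I}$. Thus
$$
\mathbb P(r_n>4\cdot2^{-\nu I})\le e^{-c\beta}+e^{-I},
$$
which also holds trivially when $I=0$. This proves the first claim. The second follows from $r_n\le2\|f\|_\infty$ and Cauchy–Schwarz.

*Cumulative regret.* On the event (9), group the rounds by the size of $\Delta_t$ and use (11):
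$$
\begin{aligned}
R_n&\le2\|f\|_\infty K_0+\sum_{i=1}^n4\cdot2^{-\nu(i-1)}K_i+4n2^{-\nu n}\\
&\le C\beta^{\alpha/2}\Big(1+\|f\|_\infty+\sum_{i\ge1}2^{-\nu i}M_i\Big).
\end{aligned}
$$
Since $\mathbb EM_i\le Ci$, the right side has expectation at most $C\beta^{\alpha/2}$. By Cauchy–Schwarz, the complement of (9) contributes at most $Cne^{-c\beta/2}$ to $\mathbb ER_n$. This is at most $C$ when $C_1$ is large. $\blacksquare$

### B.3 Proof of Theorem 3 and Corollary 1

Worst-case lower bounds hide a bump in a region without queries; see, for example, Bull (2011). The next lemma gives the probability of this configuration under the prior.

**Lemma 7.** *Fix a strategy, a number $a>0$ and an axis-parallel cube $Q\subset\mathcal X$ of side $\ell$. Let $p$ be the probability that $\|f\|_\infty\le a$ and none of $x_1,\dots,x_n$ lies in the interior of $Q$. Then*
$$
\mathbb P(r_n\ge a)\ge p^2\exp(-Ca^2\ell^{-2\nu}).
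$$

*Proof.* On the event in the statement, run the strategy with the same seed on $f+3a\,b_Q$. By induction, it makes the same queries and sees the same values as on $f$. These values are at most $a$, while the new function is at least $2a$ at $c_Q$. So the regret on $f+3a\,b_Q$ is at least $a$ with probability at least $p$. Now apply (G2) and Lemma 2. $\blacksquare$

We also use one fixed event. Let $B_0=[\frac14,\frac34]^d$, and define
$$
\Omega_0=\{\|f-3b_{B_0}\|_\infty\le1\},\qquad p_0=\mathbb P(\Omega_0).
$$
By (3) and (G2), $p_0\ge c$. On $\Omega_0$ we have $\|f\|_\infty\le4$ and $f^*\ge2$, and $f\le1$ outside the interior of $B_0$.

*Proof of Theorem 3.* Divide $\mathcal X$ into $k^d$ equal cubes, where $k=\lceil(2n)^{1/d}\rceil$. On every path, at least half of them have no query in their interior. By averaging and (3), for any $a\le1$, one of these cubes has $p\ge\frac12\exp(-Ca^{-\alpha})$ in Lemma 7. Hence
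$$
\mathbb Er_n\ge\frac a4\exp\big(-Ca^{-\alpha}-Ca^2n^{2/\alpha}\big).
$$
Choose $a$ so that $a^{-\alpha}=n^{2/(2+\alpha)}$. Then $a^2n^{2/\alpha}=n^{2/(2+\alpha)}$ as well, and the first inequality follows.

For the second inequality, note that on $\Omega_0$ each query in $[0,\frac14]^d$ adds at least $1$ to $R_n$. Divide this cube into $k^d$ equal cubes, now with $k=\lceil(2(1+\mathbb ER_n)/p_0)^{1/d}\rceil$. For one of them, $Q$, the probability that $\Omega_0$ occurs and the interior of $Q$ is queried is at most $k^{-d}\,\mathbb ER_n\le p_0/2$. Lemma 7, with $a=4$ and $p\ge p_0/2$, gives
$$
\mathbb Er_n\ge p_0^2\exp(-Ck^{2\nu})\ge\exp\big(-C(1+\mathbb ER_n)^{2/\alpha}\big).\qquad\blacksquare
$$

*Proof of Corollary 1.* The upper bounds follow from Theorem 2 with the stated values of $\beta$. The lower bound on $\mathbb Er_n$ is part of Theorem 3.

Since $R_n\ge nr_n$, the second inequality of Theorem 3 gives
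$$
\log n\le\log\mathbb ER_n+C(1+\mathbb ER_n)^{2/\alpha}\le C(1+\mathbb ER_n)^{2/\alpha}.
$$
Thus $1+\mathbb ER_n\ge c(\log n)^{\alpha/2}$. The first query is independent of $f$, so $\mathbb ER_n\ge\mathbb Ef^*$. Lemma 2, applied to two vertices of $\mathcal X$, gives $\mathbb Ef^*\ge c$. The additive $1$ can therefore be absorbed into the constant. $\blacksquare$

### B.4 Proof of Theorem 4 and Corollary 2

The restriction $\nu<2$ enters only through the following estimate on second differences. Define
$$
\kappa_j(x)=2^{\nu j}\max_{|v|_\infty\le2^{-j}}|f(x+v)+f(x-v)-2f(x)|.
$$

**Lemma 8.** *If $\nu<2$ and $J\ge1$, then $\mathbb E\max_{x\in\mathcal X}\sum_{j=0}^J\kappa_j(x)\le CJ$.*

*Proof.* For $Q\in\mathcal D_j$, define $\kappa_{j,i}(Q)$ by replacing $f$ with $f_i$ in $\kappa_j(x)$ and maximizing over $x\in Q$. Set it to zero when $i<0$. Apply Lemma 1(a) to the second derivatives of $f_i$ when $i\le j$, and to $f_i$ itself when $i>j$. This gives
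$$
\|\kappa_{j,j+l}(Q)\|_{\psi_2}\le\lambda_l:=C2^{-\theta|l|}\quad(l\in\mathbb Z),\qquad\theta=\min\{2-\nu,\ \nu/2\}>0.
$$
Fix $l$ and a chain $Q_0\supset\dots\supset Q_J$ with $Q_j\in\mathcal D_j$. The variables $\kappa_{j,j+l}(Q_j)$ depend on distinct $f_i$, so they are independent. Their sum $Z$ therefore satisfies $\mathbb Ee^{Z/\lambda_l}\le C^{J+1}$. There are $2^{dJ}$ chains, so the maximum of $Z$ over chains has expectation at most $\lambda_l\log(2^{dJ}C^{J+1})\le C\lambda_lJ$. Summing over $l\in\mathbb Z$ proves the lemma. $\blacksquare$

*Proof of Theorem 4.* Let $\varepsilon=2^{-\nu(J+1)}$. We may assume that $\mathbb P(r_n>\varepsilon)\le p_0/4$, since otherwise there is nothing to prove. Let $\hat x$ be the best query. On $\Omega_0\cap\{r_n\le\varepsilon\}$ we have $f(\hat x)>1$, and so $\hat x\in B_0$. Hence
$$
\mathbb P(\hat x\in B_0,\ r_n\le\varepsilon)\ge3p_0/4.\tag{13}
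$$

*Additional evaluations.* Whenever $\hat x\in B_0$, we evaluate $f$ at some further points, called probes. The $J$ shells
$$
\{x:2^{-j-1}<|x-\hat x|_\infty\le2^{-j}\},\qquad2\le j\le J+1,
$$
are disjoint subsets of $\mathcal X$. Select $J'=\lceil J/2\rceil$ of them that each contain at most $2n/J$ queries. Each selected shell contains a cube of side $c2^{-j}(1+n/J)^{-1/d}$ with no query in its interior. The probe $z_j$ is the center of this cube. All these choices are made measurably from the history.

Reveal the values $f(z_j)$ in increasing order of $j$, and put $\xi_j=2^{\nu j}(f(z_j)-f(\hat x))$. By Lemma 2, given everything revealed before it, $\xi_j$ is Gaussian with standard deviation at least
$$
\tau=c(1+n/J)^{-1/\alpha}.
$$
Say that the probe *succeeds* if $\xi_j>1$. Any success implies $r_n>\varepsilon$.

*Many probes come close to success.* On the event in (13), no probe succeeds. Moreover, the reflected point $2\hat x-z_j$ lies in $\mathcal X$, so its value is at most $f(\hat x)+\varepsilon$. It follows that
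$$
\xi_j\ge-\kappa_j(\hat x)-1.
$$
By Lemma 8 and Markov's inequality, $\sum_{j\le J+1}\kappa_j(\hat x)\le CJ$ except with probability $p_0/4$. Hence there is a constant $A'$ such that, with probability at least $p_0/2$, the probes are made, none succeeds, and at least $J'/2$ of them have $\xi_j\ge-A'$.

Call a probe *live* if the conditional probability of $\{\xi_j\ge-A'\}$, just before it is revealed, is at least $p_0/16$. The expected number of probes that are not live but have $\xi_j\ge-A'$ is at most $p_0J'/16$. By Markov's inequality, this number is below $J'/4$ except with probability $p_0/4$. So, with probability at least $p_0/4$, there are at least $J'/4$ live probes and no probe succeeds.

*Live probes sometimes succeed.* Suppose that a live probe has conditional mean $\bar\xi$ and conditional standard deviation $s\ge\tau$. Being live forces $(-A'-\bar\xi)/s\le C$. Hence $(1-\bar\xi)/s\le C+(A'+1)/\tau$, and its conditional probability of success is at least
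$$
\pi=\exp\big(-C(1+n/J)^{2/\alpha}\big).
$$
Decomposing according to the first success gives
$$
\mathbb P(r_n>\varepsilon)\ge\pi\,\mathbb E\,\#\{\text{live probes with no earlier success}\}\ge\frac{\pi p_0J'}{16}.\qquad\blacksquare
$$

*Proof of Corollary 2.* Write $\Lambda=\log(n/\delta)$, and take $\delta_0\le1/e$, so that $\Lambda\ge1$.

Run GP-UCB with $\beta=C_2\Lambda$, where $C_2\ge C_1$ is large enough that $e^{-c\beta}\le\delta/2$. By taking $c_1$ small, we can make $w=n/\beta^{\alpha/2}$ exceed any given constant multiple of $\Lambda$. Then $Ce^{-cw}\le\min\{\delta/2,\,e^{-cw/2}\}$, and Theorem 2 gives $\varepsilon(n,\delta)\le e^{-cw/2}$. This is the left inequality.

For the right inequality, let $J=\lceil C_3n/\Lambda^{\alpha/2}\rceil$. If $C_3\ge1$ is large, the quantity $C(1+n/J)^{2/\alpha}$ in Theorem 4 is at most $C+\Lambda/4$. Also,
$$
Je^{-\Lambda/4}\ge n\Lambda^{-\alpha/2}e^{-\Lambda/4}\ge cne^{-\Lambda/2}\ge c\sqrt\delta.
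$$
So every strategy has $\mathbb P(r_n>2^{-\nu(J+1)})\ge c\sqrt\delta>\delta$, provided that $\delta_0$ is small. Hence $\varepsilon(n,\delta)\ge2^{-\nu(J+1)}$. Since $n/\Lambda^{\alpha/2}\ge1$, we have $J+1\le Cn/\Lambda^{\alpha/2}$, which completes the proof. $\blacksquare$
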